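# When Does the Gradient Spectrum of DP-SGD Imply Dimension-Independence?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common piece of evidence that differentially private stochastic gradient descent (DP-SGD) escapes the curse of dimensionality is that the gradients recorded during training have rapidly decaying singular values. Existing theory instead assumes that gradients lie near subspaces that are fixed before any noise is drawn. We ask what the recorded spectrum implies by itself. For smooth convex Lipschitz losses with no further structure, we bound the excess risk of DP-SGD by the singular values of its own gradient matrix, although the principal subspaces of this matrix depend on the noise.

If the $j$th singular value decays like $j^{-p}$ over a run whose length is polynomial in the dimension, then dimension-independent risk is guaranteed **if and only if $p>3/2$**. In that range the rate is $(\sqrt{\log(1/\delta)}/(\varepsilon n))^{(2p-2)/(2p-1)}$. We prove lower bounds for DP-SGD that match up to logarithms for every $p$, and show that a polynomial run length is necessary. For $p\le1$, which includes the exponent $0.6$ reported for language model fine-tuning, spectral decay gives no improvement over the worst case.

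## 1 Introduction

The worst-case error of private convex optimization grows with the dimension $d$ [BST14], yet DP-SGD fine-tunes very large models well. Li et al. [LLH+22] proposed an explanation with two parts.

The first part is a theorem. Suppose that for every $k$, all gradients of the objective lie within distance $G_k$ of a fixed $k$-dimensional subspace. If these *restricted Lipschitz coefficients* decay like $k^{-c}$ with $c>1/2$, the error of DP-SGD does not depend on $d$. The second part is a measurement. When the gradients of a private fine-tuning run are stacked into a matrix, its singular values decay roughly like $j^{-0.6}$.

Li et al. caution that the measurement does not fully verify the hypothesis. The two differ in a basic way. The subspaces in the theorem are independent of the injected noise, so little noise falls in them. The measured subspaces are chosen after the run, from gradients evaluated at noisy iterates, so they may be the very directions in which noise has accumulated. This leads to the following question.

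> *How fast must the singular values of the gradients that DP-SGD actually computes decay, for its error to be independent of the dimension?*

It is not evident that any rate suffices, since a single direction chosen in hindsight can carry noise of magnitude $\sqrt d$. We show that a fast enough rate does suffice, and that the critical exponent is $3/2$.

Let $\rho\asymp\sqrt{\log(1/\delta)}/(\varepsilon n)$, and normalize the Lipschitz constant and the distance to a minimizer to one. The table gives the worst-case excess risk of a long run with tuned step size, when the singular values decay like $j^{-p}$. Each entry is capped by $\min\{1,\rho\sqrt d\}$.

| Exponent | Excess risk | Gap between the bounds |
|---|---|---|
| $p\le1$ | $\rho\sqrt d$ | constant |
| $1<p<3/2$ | $\rho^{1/2}d^{(3-2p)/4}$ | $\log^{3/2}d$ |
| $p=3/2$ | $\sqrt{\rho\log(1+\rho d)}$ | $\log^{3/2}d$ |
| $p>3/2$ | $\rho^{(2p-2)/(2p-1)}$ | $\log(1/\rho)$ |

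Our contributions are as follows.

1. We bound the excess empirical and population risks of DP-SGD by the spectrum of its own gradient matrix. The bounds need no fixed subspace, public data, or change to the algorithm.
2. We show that restricted Lipschitz continuity with $c>1$ need only hold *along the trajectory, for subspaces chosen afterwards*. This is true at the run length used in [LLH+22].
3. We prove matching lower bounds that hold for every step size. They locate the threshold at $3/2$ and show that no exponent suffices for short runs.

## 2 Preliminaries

**Notation & Terminology.** Norms are Euclidean for vectors and spectral for matrices, and $\log$ has base 2. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the decay parameters $p,c,C_0$, when these are present. Throughout, $d\ge2$.

### 2.1 Empirical Risk Minimization and Stochastic Convex Optimization

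A dataset consists of $n$ losses $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, with empirical risk $F=\frac1n\sum_if_i$. When the losses are drawn i.i.d. from a distribution $\mathcal P$, the population risk is $F_{\mathcal P}=\mathbb E_{f\sim\mathcal P}f$. Optimization is unconstrained. We measure excess risk against any fixed point $x^*$, typically a minimizer, within distance $D$ of the initial iterate $x_0$.

### 2.2 Differentially Private Stochastic Gradient Descent

Let $\ell_0,\dots,\ell_T$ be the average losses of independent, uniformly random batches of a fixed size. For $G$-Lipschitz losses, DP-SGD computes

$$g_t=\nabla\ell_t(x_t),\qquad x_{t+1}=x_t-\eta g_t+\eta G\sigma\,\xi_{t+1},$$

with independent $\xi_t\sim\mathcal N(0,I_d)$, and returns $\bar x=\frac1T\sum_{t=1}^Tx_t$. With batch size one, this is Algorithm 1 of [LLH+22] without the regularizer. We write $\rho=\sigma/\sqrt T$ and assume $0<\rho\le1/2$.

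**Lemma 2.1** ([KLL21], as stated in [LLH+22]). *There are constants $c_1,c_2$ such that the following holds for $n\ge10$, $\varepsilon<c_1T/n^2$ and $0<\delta\le1/2$. DP-SGD with batch size one is $(\varepsilon,\delta)$-differentially private if $\rho\ge c_2\sqrt{\log(1/\delta)}/(\varepsilon n)$.*

Privacy enters our results only through $\rho$, and a longer run does not require a larger $\rho$.

### 2.3 On Fixed Subspaces

The objective is restricted Lipschitz continuous with coefficients $G_k$ if there are rank-$k$ orthogonal projections $\Pi_k$ with $\|(I-\Pi_k)\nabla F(x)\|\le G_k$ for all $x$. When $G_k\le Gk^{-c}$ and $c>1/2$, Li et al. obtain excess risk $O(GD\rho^{2c/(2c+1)})$ with $T\asymp n^2+d\log^2d$. Without any structure, the standard bound is $O(GD\min\{1,\rho\sqrt d\})$.

## 3 Dimension-Independence via the Gradient Spectrum

We now replace these coefficients by a quantity computed from the run.

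**Definition 3.1 (Gradient Spectrum).** Let $H\in\mathbb R^{T\times d}$ have rows $g_1,\dots,g_T$. The *gradient spectrum* $\mu_1\ge\mu_2\ge\cdots$ is the sequence of singular values of $H/(G\sqrt T)$, padded with zeros. The run has *decay $p$* if $\mathbb E\mu_j^2\le C_0j^{-2p}$ for all $j$. Its *effective rank* at an integer scale $s\ge1$ is

$$k_s=s+\sum_j\log(1+4^s\mu_j^2).$$

The random variable $k_s$ is a soft count of the singular values above $2^{-s}$.

**Assumption 3.2.** Every loss is $G$-Lipschitz and twice continuously differentiable, with $0\preceq\nabla^2f_i\preceq\beta I$. The step size satisfies $\eta\le2/\beta$.

None of our bounds involves $\beta$. The step sizes below are proportional to $1/T$, so the last condition holds once $T$ is large enough.

### 3.1 Bounds for Excess Empirical Loss

The main theorem gives a bound for an arbitrary spectrum and then specializes it to polynomial decay.

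**Theorem 3.3 (Excess Empirical Loss).** *Under Assumption 3.2, for all integers $1\le m\le S$ with $4^S\le T$,*

$$\mathbb E[F(\bar x)-F(x^*)]\lesssim\frac{D^2}{\eta T}+\eta TG^2\,\Psi,\tag{1}$$

*where*

$$\Psi=\frac1T+\rho^2\,\mathbb Ek_m+\rho\sum_{s=m}^Ss^22^{-s}\,\mathbb Ek_s^{3/2}+\rho\sqrt d\,S^22^{-S}\,\mathbb Ek_S.\tag{2}$$

*Moreover, suppose that the run has decay $p>1$ and $T\ge4d^3+\rho^{-5}$. Then (1) holds with $\Psi=R^2$, where*

$$R=\begin{cases}\rho^{1/2}d^{(3-2p)/4}\log^{3/2}d,&1<p\le3/2,\\[2pt]\rho^{(2p-2)/(2p-1)}\log(1/\rho),&p>3/2.\end{cases}$$

*In particular, such a run with $\eta=D/(GTR)$ has excess risk $O(GDR)$.*

If the decay holds for every row of $H$, rather than on average over rows, a nearly linear run length is enough.

**Theorem 3.4 (Restricted Lipschitz Continuity in Hindsight).** *Let Assumption 3.2 hold, and let $c>1$ and $T\ge\rho^{-2}$. Suppose there are a random variable $Z\ge1$ with $\mathbb EZ^2\le C_0$ and orthogonal projections $\Pi_k$ of rank at most $k$, all depending arbitrarily on the run, such that*

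$$\max_{1\le t\le T}\|(I-\Pi_k)g_t\|\le ZGk^{-c}\qquad\text{for all }k\ge1.$$

*Then (1) holds with*

$$\Psi=\rho^{2-1/c}\log^2(1/\rho)+\rho\sqrt{\frac{d+\log T}{T}}\,\log T.$$

*In particular, if $T\ge\rho^{-2}+d\log^2d$ and $\eta=D/(GT\sqrt\rho)$, the excess risk is $O(GD\sqrt\rho)$.*

**Remark 3.5.** Suppose $\mathbb E[(\operatorname{rank}H)^2]\le k^2$ for some $1\le k\le d$, and $T\ge4d^3+\rho^{-5}$. We have $k_s\le s+(2s+1)\operatorname{rank}H$. Taking $S=\lfloor\frac12\log T\rfloor$ and $m=\min\{S,\lceil\log(k/\rho^2)\rceil\}$ in (2) gives $\Psi\lesssim\rho^2k\log(k/\rho)$. So the rank bound $GD\rho\sqrt k$ of [SSTT21, KRRT21] survives, up to a dimension-free logarithm, when the span of the gradients depends on the noise.

**Remark 3.6.** This can happen even when the coefficients $G_k$ do not decay. Let $\psi(w)=\sqrt{1+\|w\|^2}-1$, $x_0=0$, $G=1$ and $\omega=\eta\sigma\sqrt{2T\ln(2d)}$. Give every example the loss

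$$\tfrac12\psi(x^0-1)+\tfrac12\Big(1+\sum_{i=1}^{d-1}(|x^i|-\omega)_+^4\Big)^{1/4}.$$

Its gradients come arbitrarily close to each $e_i/2$ with $i\ge1$, so $G_k\gtrsim1$ for $k\le(d-1)/2$. However, coordinate $i\ge1$ has zero gradient until its accumulated noise exceeds $\omega$ in magnitude. These events are independent and have probability at most $1/d$ each. Hence Remark 3.5 applies with $k=O(1)$.

### 3.2 Bounds for Excess Population Loss

**Theorem 3.7 (Excess Population Loss).** *Let the losses be i.i.d. from $\mathcal P$, and let all expectations include the draw of the data. In the setting of Theorem 3.3, inequality (1) holds with $F_{\mathcal P}$ in place of $F$ and $\Psi+1/n$ in place of $\Psi$.*

*In particular, a run with decay $p>1$, length $T\ge4d^3+\rho^{-5}$ and step size $\eta=D/(GT\sqrt{R^2+1/n})$ has excess population risk $O(GD(n^{-1/2}+R))$.*

For $p>3/2$, constant $\varepsilon$ and $\delta=1/\mathrm{poly}(n)$, this is the non-private rate $O(GD/\sqrt n)$.

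### 3.3 Overview of Proof Techniques

Let $z_t$ be the noise accumulated by time $t$. A standard argument reduces the problem to bounding $\sum_t\mathbb E\langle g_t,z_t\rangle$. The spectrum alone cannot bound this sum for a general adapted sequence. For example, take $g_t=0$ until time $T/2$ and $g_t=z_{T/2}/\|z_{T/2}\|$ afterwards. This sequence has rank one, and its correlation with the noise grows like $\sqrt d$.

We therefore use the fact that $g_t$ sees the noise only through $x_t$. After transport by the Jacobian of the dynamics, all noise vectors in a time window have the same correlation with a function of $x_t$, provided that the function is fixed before the window starts (Lemma 3.9). We can thus trade old noise for recent noise, which is independent of the principal subspaces found so far.

We then split each gradient using the spectrum of the earlier gradients. The leading directions have bounded cost each, because gradient steps are nonexpansive (Lemma 3.10).

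The directions with singular value near $2^{-s}$ form a band of dimension about $k_s$. This band needs about $k_s$ updates, so we can average the noise over windows of length about $T/k_s$ instead of $T$. Its cost is therefore $2^{-s}\sqrt{k_s}\cdot\sqrt{k_s}$ (Lemma 3.11). With $k_s\approx2^{s/p}$, these costs are summable exactly when $p>3/2$. Since updates occur at unpredictable times, the proof uses all dyadic window lengths together.

### 3.4 Proof of Theorem 3.3

Replacing $f_i$ by $f_i/G$ and $\eta$ by $\eta G$, we may assume $G=1$. Put $\nu=\eta\sigma$ and $z_t=\nu\sum_{u=1}^t\xi_u$. Let $\mathcal F_t$ be generated by all the batches together with $\xi_1,\dots,\xi_t$. A process is *predictable* if its value at time $t$ is $\mathcal F_{t-1}$-measurable.

**Lemma 3.8.** *Let $\Delta_u=\mathbb E\sum_{t=u}^T\langle g_t,\xi_u\rangle$. Then*

$$\mathbb E[F(\bar x)-F(x^*)]\le\frac{D^2}{\eta T}+2\eta+\frac1T\sum_{t=1}^T\mathbb E\langle g_t,z_t\rangle=\frac{D^2}{\eta T}+2\eta+\frac\nu T\sum_{u=1}^T\Delta_u.$$

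*Proof.* The points $y_t=x_t-z_t$ satisfy $y_{t+1}=y_t-\eta g_t$ and $\|y_1-x^*\|\le D+\eta$. Expanding $\|y_{t+1}-x^*\|^2$ and summing gives

$$\sum_{t=1}^T\langle g_t,y_t-x^*\rangle\le\frac{(D+\eta)^2}{2\eta}+\frac{\eta T}2.$$

Since $\ell_t$ is convex and independent of $x_t$, we have $\mathbb E[F(x_t)-F(x^*)]\le\mathbb E\langle g_t,y_t-x^*\rangle+\mathbb E\langle g_t,z_t\rangle$. Average over $t$ and apply Jensen's inequality. ∎

Fix $u$ from now on. For $t\ge u$, define

$$K_t=I-\eta\nabla^2\ell_t(x_t),\qquad J_u=I,\qquad J_{t+1}=K_tJ_t,\qquad\theta_t=J_t^\top\xi_t.$$

The process $J_t$ is predictable, and $\|J_t\|\le1$ by Assumption 3.2. The next lemma is a discrete form of the Bismut–Elworthy–Li formula [EL94].

**Lemma 3.9.** *Let $u\le v\le t\le T$. Let $\phi:\mathbb R^d\to\mathbb R^d$ be a uniformly bounded, continuous, $\mathcal F_{v-1}$-measurable random vector field. Then*

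$$\mathbb E\langle\phi(x_t),\theta_v\rangle=\mathbb E\langle\phi(x_t),\theta_t\rangle.$$

*If $\phi$ has a continuous and uniformly bounded Jacobian $\nabla\phi$, both sides equal $\nu\,\mathbb E\operatorname{tr}(\nabla\phi(x_t)J_t)$.*

*Proof.* Consider the differentiable case first. Neither $\phi$ nor $J_v$ depends on $\xi_v$, and $\partial x_t/\partial\xi_v=\nu K_{t-1}\cdots K_v$. Gaussian integration by parts in $\xi_v$ gives

$$\mathbb E\langle J_v\phi(x_t),\xi_v\rangle=\nu\,\mathbb E\operatorname{tr}\big(J_v\nabla\phi(x_t)K_{t-1}\cdots K_v\big)=\nu\,\mathbb E\operatorname{tr}\big(\nabla\phi(x_t)J_t\big).$$

The same calculation applies with $t$ in place of $v$. For continuous $\phi$, mollify and use dominated convergence. ∎

Taking $v=u$ and $\phi=\nabla\ell_t$, we obtain

$$\Delta_u=\mathbb E\sum_{t=u}^T\langle g_t,\theta_t\rangle.\tag{3}$$

**Lemma 3.10.** *If $0\preceq P_u\preceq\cdots\preceq P_T\preceq I$ are predictable, then*

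$$\mathbb E\sum_{t=u}^T\langle P_tg_t,\theta_t\rangle\le2\sigma\,\mathbb E\operatorname{tr}P_T.$$

*Proof.* Set $P_{u-1}=0$. Apply Lemma 3.9 to $\phi=P_t\nabla\ell_t$, and use $\eta\nabla^2\ell_t(x_t)J_t=J_t-J_{t+1}$. The left side becomes

$$\sigma\,\mathbb E\sum_{t=u}^T\operatorname{tr}\big(P_t(J_t-J_{t+1})\big)=\sigma\,\mathbb E\sum_{t=u}^T\operatorname{tr}\big((P_t-P_{t-1})(J_t-J_{T+1})\big).$$

The claim follows from $P_t-P_{t-1}\succeq0$ and $\|J_t-J_{T+1}\|\le2$. ∎

**Lemma 3.11.** *Let $0\preceq Q_t\preceq I$ be predictable for $u\le t\le T$, and set $Q_t=0$ for $t<u$. Let $N$ be the number of times $t\le T$ with $Q_t\ne Q_{t-1}$. For $0<b\le\sqrt T$, put*

$$h_t=\|Q_t^{1/2}g_t\|,\quad r=\max_t\operatorname{tr}Q_t,\quad M=1+N+\sum_{t=u}^T\min\Big\{1,\frac{h_t^2}{b^2}\Big\},\quad\Lambda=\log\frac{2T}{b^2}.$$

*Then*

$$\mathbb E\sum_{t=u}^T\langle Q_tg_t,\theta_t\rangle\lesssim b\Lambda\,\mathbb E\big[M\sqrt{r+\Lambda}\big]+\mathbb E\sum_{t=u}^Th_t\mathbf 1\{h_t>b\}\|\xi_t\|.\tag{4}$$

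*The last term vanishes when $b\ge1$, since $h_t\le1$.*

*Proof.* **Telescoping over window lengths.** Let $\operatorname{clip}_a$ be the projection onto the centered ball of radius $a$. For $i\ge0$, define

$$a_i=b2^{-i/2},\qquad Q_{t,i}=Q_{t-2^i+1},\qquad\phi_{t,i}(x)=Q_{t,i}^{1/2}\operatorname{clip}_{a_i}\big(Q_{t,i}^{1/2}\nabla\ell_t(x)\big).$$

We have $\|Q_tg_t-\phi_{t,0}(x_t)\|\le h_t\mathbf 1\{h_t>b\}$, which accounts for the last term of (4). Also, $\phi_{t,i}=0$ whenever $t-2^i+1<u$. Therefore

$$\phi_{t,0}(x_t)=\sum_{i:\,2^i\le t-u+1}V_{t,i},\qquad V_{t,i}=(\phi_{t,i}-\phi_{t,i+1})(x_t).$$

Only these pairs $(t,i)$ are considered below. The field $\phi_{t,i}-\phi_{t,i+1}$ is $\mathcal F_{t-2^i}$-measurable. Averaging Lemma 3.9 over $t-2^i<v\le t$ gives

$$\mathbb E\langle V_{t,i},\theta_t\rangle=2^{-i/2}\,\mathbb E\langle V_{t,i},Y_{t,i}\rangle,\qquad Y_{t,i}=2^{-i/2}\sum_{v=t-2^i+1}^t\theta_v.\tag{5}$$

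With $W_{t,i}=\max\{\|Q_{t,i}^{1/2}Y_{t,i}\|,\|Q_{t,i+1}^{1/2}Y_{t,i}\|\}$, we have

$$|\langle V_{t,i},Y_{t,i}\rangle|\le2\min\{a_i,1\}\,W_{t,i}\,\mathbf 1\{V_{t,i}\ne0\}.\tag{6}$$

**Counting the nonzero terms.** Suppose that $Q_v$ is constant on $t-2^{i+1}<v\le t$ and that $h_t\le a_{i+1}$. Then neither clipping is active, and $V_{t,i}=0$.

The first condition fails for at most $2^{i+1}N$ values of $t$. When the second fails, $\min\{1,h_t^2/b^2\}\ge2^{-i-1}$. Hence, on every sample path,

$$\#\{t:V_{t,i}\ne0\}\le2^{i+1}M.\tag{7}$$

**Bounding $W_{t,i}$.** Condition on $\mathcal F_{t-2^i}$, and write $Y=Y_{t,i}$. Since the $J_v$ are predictable contractions, successive conditioning gives $\mathbb Ee^{\langle w,Y\rangle}\le e^{\|w\|^2/2}$ for every vector $w$.

Let $Q$ be $Q_{t,i}$ or $Q_{t,i+1}$. As in [HKZ12], take $w=Q^{1/2}\zeta/\sqrt2$ for an independent standard Gaussian $\zeta$. This yields

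$$\mathbb Ee^{Y^\top QY/4}\le\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$

Because $\operatorname{tr}Q\le r$ pointwise, Markov's inequality gives $\Pr[W_{t,i}>\sqrt{2r}+y]\le2e^{-y^2/4}$ for $y\ge0$. Set $w_i=2\sqrt{\ln(T/2^i)}$. Integrating the tail, we get

$$\mathbb E\big(W_{t,i}-\sqrt{2r}-w_i\big)_+\le4e^{-w_i^2/4}=4\cdot2^i/T.\tag{8}$$

**Summing.** Combining (5)–(8),

$$\sum_t\mathbb E\langle V_{t,i},\theta_t\rangle\lesssim\min\{b,2^{i/2}\}\,\big(1+\mathbb E[M(\sqrt r+w_i)]\big).$$

At most $\Lambda$ indices satisfy $b^2<2^i\le T$, and each has $w_i\lesssim\sqrt\Lambda$. Over the indices with $2^i\le b^2$, geometric summation gives $\sum2^{i/2}\lesssim b$ and $\sum2^{i/2}w_i\lesssim b\sqrt\Lambda$. Since $M,\Lambda\ge1$, this proves (4). ∎

*Proof of Theorem 3.3.* **Constructing the bands.** For $m\le s\le S$ and $0\le t\le T$, let

$$b_s=2^{-s}\sqrt T,\qquad A^s_t=I+b_s^{-2}\sum_{v=1}^tg_vg_v^\top,\qquad L_s(t)=\log\det A^s_t.$$

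Then $L_s(T)=k_s-s$. We update each band only when a determinant crosses a power of two, following the rarely switching scheme of [APS11].

Call $v$ an *$s$-checkpoint* if $v=0$, or if $\lfloor L_{s'}(v)\rfloor>\lfloor L_{s'}(v-1)\rfloor$ for some $m\le s'\le s$. There are at most $sk_s$ positive $s$-checkpoints. Let $\kappa_s(t)$ be the last $s$-checkpoint strictly before $t$, and set

$$P^s_t=I-\big(A^s_{\kappa_s(t)}\big)^{-1}\quad(m\le s\le S),\qquad P^{S+1}_t=I,\qquad Q^s_t=P^{s+1}_t-P^s_t.$$

These matrices are predictable. The sets of checkpoints increase with $s$, so $P^s_t$ is nondecreasing in both $s$ and $t$. Consequently,

$$0\preceq Q^s_t\preceq I-P^s_t,\qquad I=P^m_t+\sum_{s=m}^SQ^s_t.\tag{9}$$

The inequality $x/(1+x)\le\log(1+x)$ gives $\operatorname{tr}P^s_t\le k_s$ for $s\le S$.

**Bounding each band.** Apply Lemma 3.11 to $Q^s$ with $b=b_s$, so that $\Lambda=2s+1$. Write $\kappa=\kappa_s(t)$. We have $A^s_{t-1}\succeq A^s_\kappa$ and $\det A^s_{t-1}<2\det A^s_\kappa$, which imply $A^s_{t-1}\preceq2A^s_\kappa$. By (9),

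$$h_t^2\le2\,g_t^\top(A^s_{t-1})^{-1}g_t.\tag{10}$$

Let $e_t=b_s^{-2}g_t^\top(A^s_{t-1})^{-1}g_t$, so that $\det A^s_t=(1+e_t)\det A^s_{t-1}$. Then

$$\sum_t\min\{1,h_t^2/b_s^2\}\le2\sum_t\min\{1,e_t\}\le2\sum_t\log(1+e_t)\le2k_s.$$

For $s<S$, it follows that $M\lesssim sk_{s+1}$ and $r+\Lambda\lesssim k_{s+1}$. For $s=S$, we have $M\lesssim Sk_S$ and $r+\Lambda\lesssim d+k_S$.

The hypothesis $4^S\le T$ is used only to ensure $b_s\ge1$, which removes the last term of (4). By (3), (9) and Lemma 3.10,

$$\Delta_u\lesssim\sigma\,\mathbb Ek_m+\sqrt T\sum_{s=m}^Ss^22^{-s}\,\mathbb Ek_s^{3/2}+\sqrt{Td}\,S^22^{-S}\,\mathbb Ek_S.$$

Insert this into Lemma 3.8, using $\nu\sigma=\eta T\rho^2$ and $\nu\sqrt T=\eta T\rho$. This proves (1) with (2).

**Polynomial decay.** Let $j_0=2^{s/p}$. For $0<\alpha\le1/2$, we have $\ln(1+x)\le x^\alpha/\alpha$, so Jensen's inequality gives

$$\big\|\log(1+4^s\mu_j^2)\big\|_{L^2}\lesssim\alpha^{-1}(j_0/j)^{2p\alpha}.$$

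Use $\alpha=1/(4p)$ for $j\le j_0$ and $\alpha=1/2$ for $j>j_0$. Since $p>1$, summing over $j$ gives

$$\|k_s\|_{L^2}\lesssim2^{s/p}.\tag{11}$$

If $1<p\le3/2$, take $m=1$ and $S=\lceil p\log d\rceil$. Then $4^S\le4d^3\le T$, and (2) and (11) give $\Psi\lesssim\rho\,d^{3/2-p}\log^3d$.

If $p>3/2$, take $k=\rho^{-2/(2p-1)}$, $m=\lceil p\log k\rceil$ and $S=\lfloor\frac12\log T\rfloor$. We have $m\le S$ because $4^m\le4\rho^{-3}\le T$. By (11), the two middle terms of (2) are at most a constant times

$$\rho^2k+\rho\,m^2k^{3/2-p}\lesssim\rho^{(4p-4)/(2p-1)}\log^2(1/\rho).\tag{12}$$

For the last term, use $\sqrt d\le T^{1/6}$, $6p<10p-5$ and $T\ge\rho^{-5}$. It is at most a constant times

$$\rho\,T^{-(2p-3)/(6p)}\log^2T\lesssim\rho\,T^{-(2p-3)/(10p-5)}\le\rho^{(4p-4)/(2p-1)}.$$

Finally, $1/T\le\rho^5\le R^2$. ∎

### 3.5 Proof of Theorem 3.4

Again take $G=1$, and put $p=c+1/2$. Consider any set $\mathcal I$ of $q$ time steps, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_{t\in\mathcal I}g_tg_t^\top$. We have $\lambda_1\le q$, and the hypothesis gives $\sum_{j>k}\lambda_j\le qZ^2k^{-2c}$. Hence

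$$\lambda_j\lesssim qZ^2j^{-2p}.\tag{13}$$

In particular, the run has decay $p>3/2$.

Repeat the preceding proof with the same $m$, but with $S=\lceil2\log T\rceil\ge m$. By (12) and $T\ge\rho^{-2}$, the first three terms of (2) are $O(\rho^{2-1/c}\log^2(1/\rho))$. By (11), the fourth is $O(\rho\sqrt d\,S^2T^{-2/3})=O(\rho\sqrt{d/T})$. Since $b_s$ may now be less than one, it remains to bound the last term of (4).

Fix $s$ and $y\ge b_s$. Let $\mathcal I=\{t:h_t>y\}$ and $q=|\mathcal I|$. By (10), each $t\in\mathcal I$ satisfies

$$y^{-2}g_t^\top\Big(I+y^{-2}\sum_{v\in\mathcal I,\,v<t}g_vg_v^\top\Big)^{-1}g_t>\frac12.$$

Each such step therefore multiplies the determinant of the matrix in parentheses by at least $3/2$. With (13), this gives

$$q\lesssim\sum_{j\ge1}\log\big(1+CqZ^2y^{-2}j^{-2p}\big)\lesssim(qZ^2/y^2)^{1/(2p)}.$$

So $q\lesssim(Z/y)^{1/c}$. Since $c>1$,

$$\sum_th_t\mathbf 1\{h_t>b_s\}=\int_0^1\#\{t:h_t>\max(y,b_s)\}\,dy\lesssim Z.$$

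We have $\mathbb E\max_t\|\xi_t\|^2\lesssim d+\log T$. By Cauchy–Schwarz, each of the $O(\log T)$ bands thus adds $O(\sqrt{d+\log T})$ to $\Delta_u$. Multiplying by $\nu=\eta T\rho/\sqrt T$ gives the stated $\Psi$. When $T\ge\rho^{-2}+d\log^2d$, this $\Psi$ is $O(\rho)$. ∎

### 3.6 Proof of Theorem 3.7

We use the stability argument of [HRS16]. Run DP-SGD on two datasets that differ in one example, with the same batch indices and the same noise. The map $x\mapsto x-\eta\nabla\ell_t(x)$ is nonexpansive. The differing example has expected weight $1/n$ in each batch, so a step adds at most $2\eta G/n$ to the expected distance between the iterates.

The expected loss of $\bar x$ on any example therefore changes by at most $2\eta TG^2/n$. Exchanging a training example with a fresh one, as in [BE02, Lemma 7], gives

$$\mathbb E[F_{\mathcal P}(\bar x)-F(\bar x)]\le2\eta TG^2/n.$$

Now average (1) and (2) over the data, and use $\mathbb EF(x^*)=F_{\mathcal P}(x^*)$. The estimate of (2) under decay $p$ is unchanged. ∎

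## 4 Lower Bounds

Section 4.1 shows that the rates in Theorem 3.3 are tight. Section 4.2 compares them with the fixed-subspace case and returns to the fine-tuning measurements.

### 4.1 Synthetic Example: Gradients That Follow the Noise

**Theorem 4.1.** *Let $G=D=1$, and fix $d$, $T$ and $\rho$. Suppose that either*

$$\text{(a)}\quad p>1\ \text{ and }\ \Phi=\sum_{j=1}^d\min\{\rho^2,\ \rho\,j^{1/2-p}\},$$

*or*

$$\text{(b)}\quad p\ge1\ \text{ and }\ \Phi=\min\{\rho^2d,\ \rho\sqrt d\,T^{1-p}\}.$$

*There is a convex, 1-Lipschitz, infinitely differentiable loss with Hessian at most $I$ and a minimizer at distance one from $x_0$, such that the following holds when all examples have this loss. For every $\eta>0$, the run has decay $p$ with $C_0=1$, and*

$$\mathbb E[F(\bar x)-\min F]\gtrsim\min\{1,\sqrt\Phi\}.$$

Part (a) gives the lower bounds in the last three rows of the table. Its sum diverges as $d\to\infty$ exactly when $p\le3/2$. For these exponents, DP-SGD can have constant error in high dimension, whatever the sample size and run length.

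Part (b) with $p=1$ gives the first row, since decay $1$ implies every slower decay. For $p>1$, part (b) gives constant error whenever $T\le(\rho^2d)^{1/(2p-2)}$. A run length polynomial in $d$ is therefore necessary for every exponent.

*Proof.* **The loss.** Let $x_0=0$. Split $x$ into a scalar $x^0$, blocks $x^B\in\mathbb R^B$, and possibly some unused coordinates.

- In case (a), use one block for each power of two $B$ with $1\le B\le d/2$, and set $\bar\gamma_B=\min\{\rho\sqrt B,B^{1-p}\}$.
- In case (b), use a single block with $B=d-1$, and set $\bar\gamma_B=\min\{\rho\sqrt B,T^{1-p}\}$.

For a small constant $\tau=\tau(p)\le1/8$, put

$$\gamma_B=\tau\bar\gamma_B,\qquad W=\rho\sum_B\gamma_B\sqrt B\asymp\tau\Phi,\qquad a=\min\{\sqrt W,\tfrac12\}.$$

Until the final choice of $\tau$, hidden constants do not depend on it. With $\psi(w)=\sqrt{1+\|w\|^2}-1$, define

$$F(x)=a\,\psi(x^0-1)+\sum_B\gamma_B\,\psi(x^B).$$

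The $\bar\gamma_B$ decrease geometrically on both sides of their maximum, and $\bar\gamma_B^2\le\min\{1,\rho\sqrt B\,\bar\gamma_B\}$. Hence

$$\sum_B\gamma_B\lesssim\tau\min\{1,\sqrt\Phi\},\qquad a\gtrsim\sqrt\tau\min\{1,\sqrt\Phi\}.$$

For small $\tau$, we thus have $\sum_B\gamma_B\le a/20$. The function $F$ then has the required regularity. Its minimum is $0$, attained at distance one from $x_0$.

**The error.** Use $\nu$, $z_t$ and $y_t$ from Section 3.4. Each coordinate of $\bar z=\frac1T\sum_tz_t$ is a centered Gaussian with variance at least $\nu^2T/3=(\rho\eta T)^2/3$. Also, $\|y_t^B\|\le\gamma_B\eta T\le\rho\eta T\sqrt B/8$. Using $\|w\|\ge\|w\|_1/\sqrt B$, we get

$$\mathbb E\|\bar x^B\|\ge\Big(\sqrt{\tfrac2{3\pi}}-\tfrac18\Big)\rho\eta T\sqrt B\ge\tfrac13\rho\eta T\sqrt B.$$

Suppose $a\eta T\ge1/2$. Since $\psi(w)\ge\|w\|-1$ and $W\ge a^2$, the blocks contribute at least $W/(6a)-a/20\ge a/10$ to $\mathbb EF(\bar x)$.

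Suppose instead $a\eta T<1/2$. Then $\mathbb E\bar x^0\le1/2$, and by Jensen's inequality the scalar contributes at least $a\,\psi(1/2)\ge a/10$. In both cases, $\mathbb EF(\bar x)\ge a/10$.

**The spectrum.** The vector $\nabla\psi(w)$ is obtained by normalizing $(1,w)$ and dropping the first coordinate. Therefore

$$\|\nabla\psi(w)-\nabla\psi(w')\|\le2\min\{1,\|w-w'\|/\|w\|\}.$$

Over any $q\le T$ steps, gradients move block $B$ by at most $\gamma_B\eta q\le\nu\sqrt{Bq}/8$. Thus $\mathbb E\|x_t^B-x_v^B\|^2\le3\nu^2B(t-v)$ for $v\le t$.

By Chebyshev's inequality, $\|z_t^B\|\ge\frac12\nu\sqrt{Bt}$ with probability at least $1-4/B$. On that event, $\|x_t^B\|\ge\frac38\nu\sqrt{Bt}$. It follows that

$$\mathbb E\|\nabla\psi(x_t^B)-\nabla\psi(x_v^B)\|^2\lesssim\frac{t-v}t+\frac1B.\tag{14}$$

Fix an integer $k\ge1$. Group the times $1,\dots,T$ by the value of $\lceil k\sqrt{t/T}\rceil$, and let $v(t)$ be the first time in the group of $t$. Then $t-v(t)\le2\sqrt{tT}/k$, so

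$$\frac1T\sum_{t=1}^T\frac{t-v(t)}t\le\frac4k.$$

Consider the span of the scalar coordinate, all blocks with $B<k$, and the vectors $g_{v(t)}$. It has dimension at most $3k$. Applying (14) to the remaining blocks bounds the mean squared distance of the rows of $H$ from this span. Hence

$$k\,\mathbb E\mu_{4k}^2\le\mathbb E\sum_{j>3k}\mu_j^2\lesssim\frac1k\sum_{B\ge k}\gamma_B^2.$$

In case (a), $\sum_{B\ge k}\gamma_B^2\lesssim\tau^2k^{2-2p}$. In case (b), the same bound holds for $k\le T$, and $\mu_j=0$ for $j>T$. Taking $k=\lfloor j/4\rfloor$ gives $\mathbb E\mu_j^2\lesssim\tau^2j^{-2p}$ for $j\ge4$.

Finally, $\mu_1\le1$ and $\mu_3^2\le\mu_2^2\le\sum_B\gamma_B^2\lesssim\tau^2$. A sufficiently small $\tau$ gives decay $p$ with $C_0=1$. ∎

### 4.2 What Do Measured Spectra Say About Fine-Tuning?

Averaging the gradient covariance over independent runs *before* diagonalizing it removes the dependence on the noise. The resulting bound isolates the cost of hindsight.

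**Proposition 4.2.** *Let $\bar\mu_j^2$ be the eigenvalues of $\mathbb E[H^\top H]/(G^2T)$. Under Assumption 3.2, inequality (1) holds with*

$$\Psi=\frac1T+\sum_{j=1}^d\min\{\rho^2,\rho\bar\mu_j\}.$$

*Proof.* Take $G=1$, and expand $\frac1T\sum_t\mathbb E\langle g_t,z_t\rangle$ in the deterministic eigenbasis. By Lemmas 3.9 and 3.10, applied to the projection onto the $j$th eigenvector, that direction contributes at most $2\nu\sigma=2\eta T\rho^2$. By Cauchy–Schwarz, it also contributes at most $\bar\mu_j\nu\sqrt T=\eta T\rho\bar\mu_j$. Now apply Lemma 3.8. ∎

For full batches, $G_k\le Gk^{-c}$ implies $\bar\mu_j\lesssim j^{-c-1/2}$, and Proposition 4.2 recovers the rate of [LLH+22]. Their threshold $c>1/2$ thus corresponds to exponent $1$ for singular values. Comparing with Theorem 4.1(a), choosing subspaces in hindsight costs a further factor $\sqrt j$ on the $j$th singular value. This moves the threshold to $3/2$.

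The exponent $0.6$ in [LLH+22] was measured on 2000 gradients from one run, in about $7\times10^6$ dimensions. By Theorem 4.1(b), even decay $1$ is compatible with the full worst-case dependence on $d$, already for smooth convex losses. Restricted Lipschitz continuity may still be the right explanation for private fine-tuning, but spectral decay at this rate cannot establish it. Proposition 4.2 suggests testing the principal subspaces of one run against gradients from a run with fresh noise.

## 5 Related Work

Dimension-independent bounds were obtained for generalized linear models in [JT14, SSTT21] and for gradients in a fixed subspace in [KRRT21]. The closest work is [LLH+22], which allows gradients to lie near a family of fixed subspaces. Ma, Marinov and Zhang [MMZ22] instead assume a uniform bound on the trace of the Hessian. Lee, Liu and Lu [LLL21] obtain dimension-free bounds by sampling, under low-rank gradient assumptions. In all of these results, the structure is a property of the objective that holds before the noise is drawn.

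Trajectory-dependent bounds are known for modified algorithms. Noisy AdaGrad [KRRT21] and projected DP-SGD [ZWB21] project each update onto a gradient subspace supplied by an oracle or by public data. To our knowledge, Theorem 3.3 is the first dimension-independent guarantee for unmodified DP-SGD that follows from the realized gradient spectrum alone.

High-dimensional random walks are known to look low-dimensional under PCA, with singular values decaying like $1/j$ [MA17, AS18]. Antognini and Sohl-Dickstein [AS18] also compared this behavior with the parameter trajectories of neural networks. That observation is the idea behind Theorem 4.1, which transfers it to gradients and combines it with a lower bound on the risk. Lemma 3.8 is a perturbed-iterate argument in the style of [MPP+17].

## 6 Conclusion

For smooth convex losses and sufficiently long runs, polynomial decay of the gradient spectrum of DP-SGD guarantees dimension-independent error exactly when the exponent exceeds $3/2$. We determined the resulting error for every exponent, up to logarithms.

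Several questions remain open. Our necessary and sufficient run lengths are different polynomials in $d$. The lower bounds concern averaged DP-SGD with a constant step size and no weight decay, and say nothing about other private algorithms. The upper bounds rely on nonexpansive gradient steps, so non-smooth losses, clipped gradients and non-convex models need further ideas.
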